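\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Exact and nearly exact tests for individual eigenvalues based on a singular Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when an individual eigenvalue of a covariance matrix can be tested exactly. For two $m$-variate normal populations, the equality of the $k$-th eigenvalues has a nontrivial similar test if and only if both Wishart matrices are non-singular. For one population, $r$ eigenvalues can be tested in this way if and only if the sample size exceeds $m-r$. In the two-population problem, we then let the null rejection probability deviate from the level by $\eps$. For all sample sizes and all alternatives, we decide whether the largest gain in power is nearly linear in $\eps$, lies between two fractional powers of $\eps$, or stays away from zero. For the largest eigenvalue, the nearly linear bound is free of the dimension and sharp up to a logarithmic factor.
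\end{abstract}

\end{frontmatter}

\section{Introduction}
Inference on one eigenvalue of a covariance matrix involves all the other eigenvalues as nuisance parameters, and these are usually removed by a limit. Takemura and Sheena (2005) obtained chi-square limits for the eigenvalues of a non-singular Wishart matrix under infinite dispersion of the population eigenvalues. Sheena and Takemura (2007) derived approximate confidence intervals and a conservative one-sided test from limits of this type. Tests for the equality of an eigenvalue in two populations were proposed by Sugiyama and Ushizawa (1998), Takeda (2001) and Rubl\'{\i}k (2001), and for high-dimensional factor models by Xu et al.\ (2026). Shimizu and Hashiguchi (2023) carried the chi-square approximation over to the singular case and deduced an approximate $F$ test. They also gave an exact density for the ratio of the largest eigenvalues, which involves both population spectra.

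It is natural to ask whether some correction of this $F$ test, or any other test, is \emph{similar}, that is, has the same rejection probability throughout the null hypothesis. Wijsman (1958) and Linnik (1968) constructed similar tests for polynomial hypotheses in exponential families. Their constructions use a Lebesgue density of the sufficient statistic, which a singular Wishart matrix does not have. More recently, McCormack (2025) studied the smallest sample size admitting an unbiased test in multinomial models, and Tamano (2026) studied exact ratio pivots for polynomial functions of a covariance matrix. To our knowledge, the question has not been considered for individual eigenvalues.

We show that singularity is exactly the obstruction: a similar test with non-constant power exists if and only if neither Wishart matrix is singular. We also find a second threshold, which governs tests that are similar up to an error $\eps$. Let $m$ be the dimension, and suppose that the population with the smaller $k$-th eigenvalue has at most $m-k$ observations. Then the power of such a test exceeds the level by $O(\eps)$, up to logarithmic factors, and the constant is at most a power of a ratio of population eigenvalues. For fixed sample sizes in this range, a test can therefore become similar and keep its power only at alternatives where that ratio diverges.

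Our method is related to the Radon transform on matrix spaces, whose study was initiated by Petrov. Ournycheva and Rubin (2004) determined when this transform is injective and inverted it by the fractional integrals of G\aa rding (1947) and Gindikin. We borrow from that theory the idea of combining a fractional integral with a determinantal differential operator. The existence of similar tests in the non-singular case is an application of Wijsman's method.

In Section 2, we derive an inversion formula, a bound for rejection probabilities, and the threshold for one population. Section 3 contains the main result, the classification for two populations. In Section 4, we show that the bound for the largest eigenvalue is sharp and return to the $F$ test.

\section{Rejection probabilities for a singular Wishart matrix}
Let $X\sim N_{m,n}(O,\Sigma\otimes I_n)$ and $W=XX^\top\sim W_m(n,\Sigma)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_m$, and inequalities between symmetric matrices are in the Loewner order. Let $\mathcal P_{m,n}$ be the class of functions
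\[
u(\Sigma)=\E\,\psi(W),\qquad \Sigma>0,
\]
where $\psi$ is measurable and $|\psi|\le1$. By sufficiency, it contains the mean of every statistic of $X$ bounded by $1$. In particular, it contains $\beta-\alpha$ for the power function $\beta$ of any test and any level $\alpha\in(0,1)$. Tests may be randomized and need not be invariant. A test is \emph{nontrivial} if $\beta$ is not constant.

We use two elementary properties. First, let $\Sigma=Q\diag(\Sigma_1,\Sigma_2)Q^\top$, where $\Sigma_2$ and the orthogonal matrix $Q$ are fixed and $\Sigma_1$ is $m_1\times m_1$. Integrating out the last $m-m_1$ rows of $Q^\top X$ shows that $u$, as a function of $\Sigma_1$, belongs to $\mathcal P_{m_1,n}$. We call this the \emph{restriction to a block}. Second, the normal density extends $u$ holomorphically to the complex symmetric matrices $\Theta=\Sigma^{-1}$ with $\operatorname{Re}\Theta>0$, and
\begin{align}\label{holo}
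|u|\le\bigl(|\det\Theta|/\det\operatorname{Re}\Theta\bigr)^{n/2}.
\end{align}

Throughout, $0<\eps\le1$ and $L=\log(e/\eps)$. The constant $C$ may change from line to line. The following lemma collects standard consequences of the two-constants theorem (Ransford, 1995, Section 4.3).

\begin{lemma}\label{two}
{\rm(i)} Let $g$ be holomorphic near the closed unit disc, with $|g|\le1$ on the disc and $|g|\le\eps$ on $[-1,1]$. Then $|g^{(n)}(0)|\le e\,2^n n!\,\eps L^n$.

{\rm(ii)} Let $\mathcal F$ be a locally uniformly bounded family of holomorphic functions on an open neighborhood of $\mathbb R^N$ in $\mathbb C^N$. Let $U\subset\mathbb R^N$ be open and nonempty, and let $K\subset\mathbb R^N$ be compact. There are $C,\gamma>0$ such that $\sup_K|f|\le C(\sup_U|f|)^\gamma$ for all $f\in\mathcal F$.
\end{lemma}
\begin{proof}
(i) In either half disc, the harmonic measure of the arc at $z$ is $(2/\pi)|\arg\{(1+z)/(1-z)\}|\le2|z|$. Hence $|g(z)|\le\eps^{1-2|z|}$, which is at most $e\eps$ when $|z|=1/(2L)$. Apply Cauchy's estimate on this circle.

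(ii) Fix $x_0\in U$. The functions $z\mapsto f(x_0+z(x-x_0))$, for $f\in\mathcal F$ and $x\in K$, are holomorphic and uniformly bounded on a fixed open rectangle $R\supset[0,1]$. They are bounded by $\sup_U|f|$ on a fixed interval $[0,\eta]$ with $0<\eta<1$. Apply the two-constants theorem in $R\setminus[0,\eta]$ at $z=1$.
\end{proof}

Let $V_{n,n+1}$ be the Stiefel manifold of $(n+1)\times n$ matrices $H$ with $H^\top H=I_n$, and let $(dH)$ be its invariant probability measure. For a symmetric $n\times n$ matrix $\Omega=(\omega_{ij})$, define $D=\det\bigl(-(1+\delta_{ij})\,\partial/\partial\omega_{ij}\bigr)$. With $\etr=\exp\tr$, it satisfies $D\etr(-\Omega S/2)=\det(S)\etr(-\Omega S/2)$ for symmetric $S$. The next formula recovers a singular Wishart expectation from its values at singular covariance matrices.

\begin{proposition}\label{inversion}
Let $\chi$ be bounded and measurable, and put $F(A)=\E\chi(V)$ for $V\sim W_{n+1}(n,A)$, $A\ge0$. Define $\Phi_H(\Omega)=\det(\Omega)^{-n/2}F(H\Omega^{-1}H^\top)$ for $\Omega>0$. There is a constant $b_n>0$ such that, for all $A>0$,
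\begin{align}\label{inv}
F(A)=b_n\det(A)^{-n/2}\int_{V_{n,n+1}}\int_{\mathbb R^n}(D\Phi_H)(H^\top A^{-1}H+vv^\top)\,dv\,(dH).
\end{align}
\end{proposition}
\begin{proof}
Let $T$ range over the $(n+1)\times n$ matrices and $Y$ over the $n\times n$ matrices. Writing both in polar coordinates (Muirhead, 1982, Theorem 2.1.14), we have
\begin{align}\label{polar}
\int h(T)\,dT=a_n\iint h(HY)\,|\det Y|\,dY\,(dH)
\end{align}
for a constant $a_n>0$. Thus $F(A)$ is a constant multiple of
\[
\det(A)^{-n/2}\iint\chi(HYY^\top H^\top)\etr\Bigl(-\frac12H^\top A^{-1}HYY^\top\Bigr)|\det Y|\,dY\,(dH).
\]
For non-singular $Y$, substitute
\[
|\det Y|=(2\pi)^{-n/2}\det(YY^\top)\int_{\mathbb R^n}\etr\Bigl(-\frac12vv^\top YY^\top\Bigr)dv.
\]
On the other hand, the definition of $F$ gives
\begin{align}\label{Phi}
\Phi_H(\Omega)=(2\pi)^{-n^2/2}\int\chi(HYY^\top H^\top)\etr\Bigl(-\frac12\Omega YY^\top\Bigr)dY,
\end{align}
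and $D$ multiplies this integrand by $\det(YY^\top)$. Since $\chi$ is bounded, Fubini's theorem applies and yields \eqref{inv}.
\end{proof}

Taking $h(T)=\etr(-NTT^\top/2)$ in \eqref{polar} and comparing with $N=I$, we also obtain the known identity
\begin{align}\label{angular}
\int\det(H^\top NH)^{-(n+1)/2}(dH)=\det(N)^{-n/2},\qquad N>0.
\end{align}
We now combine \eqref{inv} with Lemma \ref{two}. Put $\nu(n)=\max(n-1,1/2)$.

\begin{lemma}\label{block}
Let $u\in\mathcal P_{n+1,n}$. The following hold with $C$ depending only on $n$.

{\rm(i)} Let $0<\Sigma<I$. If $|u(\Sigma')|\le\eps$ whenever $\Sigma'\ge\Sigma/2$ and $\lambda_1(\Sigma')=1$, then
\[
|u(\Sigma)|\le C\lambda_{n+1}(\Sigma)^{-\nu(n)}\,\eps L^{n+1}.
\]

{\rm(ii)} Let $\Sigma>I$. If $|u(\Sigma')|\le\eps$ whenever $\lambda_{n+1}(\Sigma')=1$, then $|u(\Sigma)|\le C\eps L^n$.
\end{lemma}
\begin{proof}
Let $G$ be an $(n+1)\times n$ standard normal matrix. In case (i), put $s=1$, $\lambda=\lambda_{n+1}(\Sigma)$, $A=\Sigma^{-1}-I$ and $\chi(TT^\top)=\E[\psi(GG^\top)\cos(\tr T^\top G)]$. The function $F$ of Proposition \ref{inversion} is then
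\begin{align}\label{Fi}
F(B)=\E[\psi(GG^\top)\etr(-BGG^\top/2)]=\det(I+B)^{-n/2}\,u\bigl((I+B)^{-1}\bigr).
\end{align}
In case (ii), put $s=0$, $\lambda=1$, $A=\Sigma-I$ and $\chi(TT^\top)=\E\,\psi((G+T)(G+T)^\top)$, so that $F(B)=u(I+B)$. Both expressions for $\chi$ are unchanged when $T$ is multiplied on the right by an orthogonal matrix, so they are functions of $TT^\top$. In both cases, $|\chi|\le1$ and
\begin{align}\label{back}
u(\Sigma)=\det(I+sA)^{n/2}F(A).
\end{align}

First, we bound the integrand of \eqref{inv}. Fix $H$, $v$ and a real symmetric matrix $Z$ of operator norm at most $1/2$. For $|z|\le1$, define
\[
\Omega=H^\top A^{-1}H+vv^\top,\qquad \Omega_z=\Omega^{1/2}(I+zZ)\Omega^{1/2},\qquad B_z=H\Omega_z^{-1}H^\top.
\]
By \eqref{Phi}, $g(z)=\Phi_H(\Omega_z)$ is holomorphic near the closed unit disc. We claim that
\begin{align}\label{claim}
\max_{|z|\le1}|g(z)|\le C\det(\Omega+sI)^{-n/2},\qquad
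\max_{-1\le z\le1}|g(z)|\le C\eps\det(\Omega+sI)^{-n/2}.
\end{align}
In case (ii), the first bound follows from \eqref{Phi} and $\operatorname{Re}\Omega_z\ge\Omega/2$. The second holds because, for real $z$, the matrix $B_z\ge0$ is singular and so $\lambda_{n+1}(I+B_z)=1$.

In case (i), we have
\[
|\det\Omega_z|\ge2^{-n}\det\Omega,\qquad \operatorname{Re}B_z\ge\tfrac23B_0,\qquad \det(\Omega)\det(I+B_0)=\det(\Omega+I).
\]
The middle expression in \eqref{Fi} continues $F(B_z)$ to complex $z$ and is bounded by $\det(I+\operatorname{Re}B_z)^{-n/2}$. This gives the first bound. For real $z$,
\[
0\le B_z\le2H(H^\top A^{-1}H)^{-1}H^\top\le2A,
\]
since $A^{-1/2}H(H^\top A^{-1}H)^{-1}H^\top A^{-1/2}$ is an orthogonal projection. Hence $\Sigma'=(I+B_z)^{-1}$ satisfies $\Sigma'\ge\Sigma/2$ and $\lambda_1(\Sigma')=1$. The last expression in \eqref{Fi} now gives the second bound.

By \eqref{Phi}, $\det(\Omega)(D\Phi_H)(\Omega)$ is obtained by applying $D$, in the variable $Z$, to $\Phi_H(\Omega^{1/2}(I+Z)\Omega^{1/2})$ at $Z=O$. By polarization, $D$ is a fixed linear combination of finitely many directional derivatives of order $n$. Therefore \eqref{claim} and Lemma \ref{two}(i) give
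\begin{align}\label{DPhi}
|(D\Phi_H)(\Omega)|\le C\eps L^n\det(\Omega)^{-1}\det(\Omega+sI)^{-n/2}.
\end{align}

Next, we integrate this bound. Put $N=A^{-1}+sI$, $N_H=H^\top NH$ and $v=N_H^{1/2}w$. We have $A^{-1}\ge\lambda N$, because $A^{-1}=\Sigma N$ in case (i) and $A^{-1}=N$ in case (ii). Hence
\[
\det\Omega\ge\det(N_H)\,\lambda^{n-1}(\lambda+\|w\|^2),\qquad
\det(\Omega+sI)=\det(N_H)(1+\|w\|^2).
\]
Insert \eqref{DPhi} into \eqref{inv}. By \eqref{angular}, the integral over $H$ contributes $\det(N)^{-n/2}$. Since $AN=I+sA$, all determinants cancel in \eqref{back}, and
\[
|u(\Sigma)|\le C\eps L^n\lambda^{1-n}\int_{\mathbb R^n}\frac{dw}{(\lambda+\|w\|^2)(1+\|w\|^2)^{n/2}}.
\]
This proves (ii). For $0<\lambda\le1$, the integral is at most $C$ if $n\ge3$, at most $C\log(e/\lambda)$ if $n=2$, and at most $\pi\lambda^{-1/2}$ if $n=1$. When $n=2$, we may assume $\lambda\ge\eps$, since otherwise (i) follows from $|u|\le1$. Then $\log(e/\lambda)\le L$, and (i) holds for every $n$.
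\end{proof}

\begin{theorem}\label{stable}
Let $u\in\mathcal P_{m,n}$ and $c>0$, and suppose that $|u|\le\eps$ whenever $\lambda_k=c$.

{\rm(i)} If $n\le m-k$, then for every $\Sigma$ with $\lambda_k\le c$,
\[
|u(\Sigma)|\le C\,(c/\lambda_{n+k})^{k\nu(n)}\,\eps L^{k(n+1)},
\]
where $C$ depends only on $n$ and $k$.

{\rm(ii)} If $n\le k-1$, then $|u(\Sigma)|\le C\eps L^{n(m-k+1)}$ for every $\Sigma$ with $\lambda_k\ge c$, where $C$ depends only on $n$ and $m-k$.
\end{theorem}
\begin{proof}
By scaling, let $c=1$. Set $\lambda_0=\infty$ and $\lambda_{m+1}=0$.

(i) Write $M(\Sigma)=\lambda_{n+k}(\Sigma)^{-\nu(n)}L^{n+1}$. Suppose that, for some $j\le k$ and $C\ge1$,
\begin{align}\label{induct}
|u(\Sigma')|\le CM(\Sigma')^{k-j}\eps\qquad\text{whenever }\lambda_j(\Sigma')=1.
\end{align}
For $j=k$ this is the assumption. Take $\Sigma$ with $\lambda_{j-1}\ge1>\lambda_j$, and restrict $u$ to the block $\Sigma_1=\diag(\lambda_j,\dots,\lambda_{j+n})$, which exists because $j+n\le m$. Replace this block by any $\Sigma_1'\ge\Sigma_1/2$ with largest eigenvalue $1$. The resulting matrix $\Sigma'$ satisfies $\lambda_j(\Sigma')=1$ and $\Sigma'\ge\Sigma/2$. Thus Lemma \ref{block}(i) applies with
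\[
\eps'=\min\bigl\{1,\;C(2^{\nu(n)}M(\Sigma))^{k-j}\eps\bigr\}\ge\eps
\]
in place of $\eps$. Since $\log(e/\eps')\le L$ and $\lambda_{j+n}\ge\lambda_{k+n}$, we obtain $|u(\Sigma)|\le CM(\Sigma)^{k-j+1}\eps$. Together with \eqref{induct}, this bound covers every $\Sigma$ with $\lambda_{j-1}\ge1\ge\lambda_j$. In particular, \eqref{induct} holds for $j-1$ if $j>1$. The steps $j=k,\dots,1$ cover all $\Sigma$ with $\lambda_k\le1$.

(ii) We take $j=k,\dots,m$ in increasing order. If $\lambda_j>1\ge\lambda_{j+1}$, we restrict $u$ to the block $\diag(\lambda_{j-n},\dots,\lambda_j)$, which exists because $j-n\ge1$. Replacing it by a block with smallest eigenvalue $1$ gives a matrix with $\lambda_j=1$. That matrix is covered by the assumption if $j=k$, and by the preceding step otherwise. By Lemma \ref{block}(ii), each step multiplies the bound by at most $CL^n$.
\end{proof}

Theorem \ref{stable} leads to the sample size needed for a similar test in one population.

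\begin{theorem}\label{one}
Let $1\le k_1<\cdots<k_r\le m$ and $c_1>\cdots>c_r>0$. The hypothesis $\lambda_{k_1}=c_1,\dots,\lambda_{k_r}=c_r$ has a nontrivial similar test if and only if $n>m-r$.
\end{theorem}
\begin{proof}
Let $n\le m-r$, and let $u\in\mathcal P_{m,n}$ vanish under the hypothesis. For fixed eigenvectors, $u$ is analytic in the $m-r$ free eigenvalues and vanishes on a nonempty open set of their values. Hence $u(\Sigma)=0$ whenever $c_1,\dots,c_r$ are eigenvalues of $\Sigma$, in any positions.

We show by induction on $r$ that this forces $u\equiv0$. If $r=1$, Theorem \ref{stable}(i) with $k=1$ and $\eps\to0$ gives $u=0$ on the open set $\{\Sigma<c_1I\}$, and analyticity gives $u\equiv0$. If $r>1$, fix a unit eigenvector with eigenvalue $c_1$ and restrict $u$ to the complementary block. Since $n\le(m-1)-(r-1)$, this restriction vanishes by induction. So $u=0$ whenever $c_1$ is an eigenvalue, and the case $r=1$ applies.

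Conversely, let $n\ge p=m-r+1$, and keep only $p$ columns of $X$. Under the hypothesis, $S=X^\top X$ is the sum of two independent matrices: $S_0=\sum_{j=1}^rc_jg_jg_j^\top$, with independent $g_j\sim N_p(0,I)$, and a matrix $S_1$ of rank at most $p-1$. Take a nonzero smooth real function $\eta$ on the symmetric $p\times p$ matrices that is invariant under orthogonal conjugation and has compact support in the positive definite cone. Write $\eta(S)=\int\hat\eta(T)\etr(iTS)\,dT$ and define
\[
\psi(S)=\int\frac{\hat\eta(T)}{\E\etr(iTS_0)}\etr(iTS)\,dT.
\]
The denominator has modulus $\prod_j|\det(I-2ic_jT)|^{-1/2}$, and $\hat\eta$ is rapidly decreasing. Thus $\psi$ is bounded and continuous. It is also real and invariant, and $\E\psi(B+S_0)=\eta(B)$ for every symmetric $B$.

Under the hypothesis, $\E\psi(S)=\E\eta(S_1)=0$. The identity $\E\psi(B+S_0)=\eta(B)$ also shows that $\psi$ is not identically zero on the positive definite cone. As $p\le m$, we have $\psi(S)\ne0$ with positive probability. By invariance, $\psi(S)$ is a function of $XX^\top$, which is complete in the unrestricted model, so its mean is nonzero for some $\Sigma$. For small $t>0$, the test $\alpha+t\psi(S)$ is similar and nontrivial.
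\end{proof}

\begin{remark}
The inequality $n\le m-r$ is also the injectivity condition for the matrix Radon transform that integrates out $r$ rows (Ournycheva and Rubin, 2004, Theorem 4.9). Theorem \ref{one} is a statistical counterpart of that result, with a different Gaussian weight on each row.
\end{remark}

\section{Application to comparing an eigenvalue in two populations}
Let $X^{(i)}\sim N_{m,n_i}(O,\Sigma^{(i)}\otimes I_{n_i})$, $i=1,2$, be independent, and let $W^{(i)}=X^{(i)}{X^{(i)}}^\top$. For fixed $1\le k\le m$, consider
\[
H_0:\lambda_k^{(1)}=\lambda_k^{(2)}\qquad\text{against}\qquad H_1:\lambda_k^{(1)}\ne\lambda_k^{(2)}.
\]
We call a test \emph{$\eps$-similar} if $|\beta-\alpha|\le\eps$ throughout $H_0$. Fix an alternative, and number the populations so that $\lambda_k^{(1)}<\lambda_k^{(2)}$ there. Let $\Delta(\eps)$ be the supremum of $\beta-\alpha$ at this alternative over all $\eps$-similar tests, and let $\Delta(0)$ be the supremum over the similar tests of level $\alpha$. For $\eps\le1-\alpha$, the constant test $\alpha+\eps$ gives $\Delta(\eps)\ge\eps$. The following theorem is our main result.

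\begin{theorem}\label{main}
Exactly one of the following three cases occurs.

{\rm(a)} If $n_1\le m-k$ or $n_2\le k-1$, then $\Delta(\eps)=\eps^{1+o(1)}$ as $\eps\to0$. More precisely, if $n_1\le m-k$,
\begin{align}\label{linear}
\Delta(\eps)\le C\kappa^{k\nu(n_1)}\,\eps L^{k(n_1+1)},\qquad \kappa=\lambda_k^{(2)}/\lambda_{n_1+k}^{(1)},
\end{align}
where $C$ depends only on $n_1$ and $k$. If $n_2\le k-1$, then $\Delta(\eps)\le C\eps L^{n_2(m-k+1)}$, where $C$ depends only on $n_2$ and $m-k$.

{\rm(b)} Suppose that $n_1>m-k$ and $n_2>k-1$, and that either $\min(n_1,n_2)<m$ or the two covariance matrices have an eigenvalue in common. Then there are $C>0$ and $\gamma_1,\gamma_2\in(0,1)$, not depending on $\eps$, such that
\[
C^{-1}\eps^{\gamma_1}\le\Delta(\eps)\le C\eps^{\gamma_2}.
\]

{\rm(c)} If $\min(n_1,n_2)\ge m$ and the two covariance matrices have no eigenvalue in common, then $\Delta(0)>0$.
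\end{theorem}
\begin{proof}
The conditions are exhaustive and mutually exclusive. Let $u=\beta-\alpha$ for an $\eps$-similar test.

(a) For fixed $\Sigma^{(2)}$, the function $u(\cdot,\Sigma^{(2)})$ belongs to $\mathcal P_{m,n_1}$, and Theorem \ref{stable}(i) with $c=\lambda_k^{(2)}$ gives \eqref{linear}. For the other bound, fix $\Sigma^{(1)}$ and use Theorem \ref{stable}(ii) with $c=\lambda_k^{(1)}$.

(b) We begin with the upper bound. The pairs with a common eigenvalue are parametrized by
\[
\Sigma^{(i)}=e^{K_i}\diag(e^t,e^{t_{i2}},\dots,e^{t_{im}})\,e^{-K_i},\qquad i=1,2,
\]
where the $K_i$ are skew-symmetric. Each compact set of such pairs is covered by a compact set of parameters. By \eqref{holo}, applied to both samples, the functions $u$ form a locally uniformly bounded holomorphic family near the real parameter space. Moreover, $H_0$ holds on the nonempty open set where $e^t$ is simple and is the $k$-th largest eigenvalue of both matrices. By Lemma \ref{two}(ii), for each compact set of pairs with a common eigenvalue there are $C,\gamma>0$ such that
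\begin{align}\label{common}
|u|\le C\eps^\gamma\quad\text{on that set.}
\end{align}
This settles alternatives with a common eigenvalue.

Now suppose that $n_1<m$. Consider the open set of pairs with $I/3<\Sigma^{(1)}<I/2$ and $I<\Sigma^{(2)}<2I$. Fix $\Sigma^{(2)}$, restrict $u$ to the block of the $n_1+1$ largest eigenvalues of $\Sigma^{(1)}$, and apply Lemma \ref{block}(i) after rescaling by $\lambda_1^{(2)}$. Its assumption involves only pairs with a common eigenvalue and with spectra in $[1/6,2]$. Hence \eqref{common} gives $|u|\le C\eps^{\gamma/2}$ on this open set. Lemma \ref{two}(ii), in the coordinates $(\log\Sigma^{(1)},\log\Sigma^{(2)})$, then gives the upper bound at every pair. This argument did not use the ordering at the alternative, so it also covers $n_2<m$.

For the lower bound, put $p_1=m-k+1\le n_1$ and $p_2=k\le n_2$. At the given alternative, let the columns of $Q_1$ be orthonormal eigenvectors for the $p_1$ smallest eigenvalues of $\Sigma^{(1)}$. Let those of $Q_2$ be orthonormal eigenvectors for the $p_2$ largest eigenvalues of $\Sigma^{(2)}$. Keep $Q_1,Q_2$ fixed, and for an arbitrary pair put $B_i=Q_i^\top\Sigma^{(i)}Q_i$. Under $H_0$, the Courant--Fischer theorem gives
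\[
\lambda_{\max}(B_1)\ge\lambda_k^{(1)}=\lambda_k^{(2)}\ge\lambda_{\min}(B_2).
\]
Thus $H_0$ is mapped into the closed set $\mathcal C=\{\lambda_{\max}(B_1)\ge\lambda_{\min}(B_2)\}$, while the alternative is mapped to a point $B^*\notin\mathcal C$.

Let $Y_i$ consist of the first $p_i$ columns of $Q_i^\top X^{(i)}$. For positive definite $p_i\times p_i$ matrices $P_i$,
\begin{align}\label{cos}
\E\cos\bigl(\tr P_1^{1/2}Y_1+\tr P_2^{1/2}Y_2\bigr)=\etr(-P_1B_1/2)\etr(-P_2B_2/2).
\end{align}
The functions on the right are closed under multiplication. On $\{B_1\ge0,B_2\ge0\}$ they are positive, separate points and vanish at infinity. By the Stone--Weierstrass theorem, some finite linear combination $g$ of them satisfies $g(B^*)=1$ and $|g|\le1/2$ on $\mathcal C$.

Let $M\ge2$ bound the sum of the absolute values of its coefficients. Expanding the power and using \eqref{cos}, we see that $(g/M)^j$ is the mean of a statistic $\psi_j$ with $|\psi_j|\le1$. Let $j\ge1$ be the least integer with $(2M)^{-j}\le\eps$. The test $\alpha+\alpha(1-\alpha)\psi_j$ is $\eps$-similar, and therefore
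\[
\Delta(\eps)\ge\alpha(1-\alpha)M^{-j}\ge\alpha(1-\alpha)M^{-1}\eps^{\gamma_1},\qquad\gamma_1=\frac{\log M}{\log(2M)}.
\]

(c) We use the method of Wijsman (1958). Put $\Theta_i=(\Sigma^{(i)})^{-1}$ and $f=\prod_i\det(W^{(i)})^{(n_i-m-1)/2}$. The density of $(W^{(1)},W^{(2)})$ is proportional to $f\prod_i\etr(-\Theta_iW^{(i)}/2)$. The polynomial
\[
R(\Theta_1,\Theta_2)=\det(\Theta_1\otimes I_m-I_m\otimes\Theta_2)
\]
vanishes exactly when the two matrices share an eigenvalue. Let $h\ge0$ be a nonzero smooth function with compact support in the product of the positive definite cones, and let $\partial_i=((1+\delta_{ab})\,\partial/\partial w^{(i)}_{ab})$. The statistic $\psi=f^{-1}R(\partial_1,\partial_2)^2h$ is bounded, and integration by parts gives
\[
\E\psi=R(\Theta_1,\Theta_2)^2\,\E(h/f).
\]
For small $t>0$, the test $\alpha+t\psi$ is similar and unbiased, and its power exceeds $\alpha$ whenever $R\ne0$.
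\end{proof}

\begin{corollary}\label{exact}
The hypothesis $H_0$ has a nontrivial similar test, or a nontrivial unbiased test, if and only if $\min(n_1,n_2)\ge m$. If $\min(n_1,n_2)<m$, the following also hold.

{\rm(i)} A test that is similar on some nonempty relatively open subset of $H_0$ has constant power.

{\rm(ii)} A confidence set for $\lambda_k^{(1)}/\lambda_k^{(2)}$ with constant coverage probability $1-\alpha$ contains each $t>0$ with probability $1-\alpha$, whatever the true parameters. Its expected length is infinite.
\end{corollary}
\begin{proof}
An unbiased test is similar, because $\beta$ is continuous and $H_1$ is dense. The first assertion thus follows from Theorem \ref{main} and the test constructed in part (c).

For (i), note that the pairs with simple spectra are dense in $H_0$. In the parametrization used for \eqref{common}, the given subset therefore contains the image of a nonempty open set. Lemma \ref{two}(ii) shows that the test is similar on all of $H_0$.

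For (ii), multiply $X^{(2)}$ by $\sqrt t$, which turns the hypothesis $\lambda_k^{(1)}=t\lambda_k^{(2)}$ into $H_0$. The test that rejects when $t$ lies outside the confidence set is similar, so its power is identically $\alpha$. Integrating over $t$ gives the statement on the length.
\end{proof}

By Corollary \ref{exact}(i), restricting attention to spiked covariance matrices does not restore exactness in the singular case, however large the assumed finite gaps between the eigenvalues.

\begin{remark}
The number of nuisance parameters alone does not explain these results. With one observation from each population, comparing their lengths is already a nontrivial similar test, of level $1/2$, that \emph{all} $m$ eigenvalues agree. Note also that Theorem \ref{main} does not exclude useful conservative tests. It says how far from similar they must be.
\end{remark}

\section{Sharpness of the bound}
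The dimensions and sample sizes simulated by Shimizu and Hashiguchi (2023) have $m\ge20$, $n\le15$ and $k\le2$, so they all fall under \eqref{linear}. We therefore examine that bound more closely. For $k=1$ and $2\le n_1<m$, it reads $\Delta(\eps)\le C\kappa^{n_1-1}\eps L^{n_1+1}$. The next result shows that neither the power of $\eps$ nor the power of $\kappa$ can be improved, in any dimension.

\begin{proposition}\label{sharp}
Let $k=1$, $2\le n_1<m$ and $n_2\ge2$. There are $C,\kappa_0>1$, depending only on $n_1$, with the following property. For every $\kappa\ge\kappa_0$, there is an alternative with $\lambda_1^{(1)}<\lambda_1^{(2)}$ and $\lambda_1^{(2)}/\lambda_{n_1+1}^{(1)}=\kappa$ at which
\[
\Delta(\eps)\ge C^{-1}\min\{\alpha(1-\alpha),\,\kappa^{n_1-1}\eps\}\qquad\text{for all }\eps.
\]
\end{proposition}
\begin{proof}
Put $p=n_1-1$, $h(t)=\det(I+t\Sigma^{(1)})^{-1/2}$, $q(s)=\prod_{l=0}^p(1+ls)^{-1/2}$ and
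\[
U(s)=q(s)\sum_{l=0}^p(-1)^l\binom pl(1+ls)^{1/2}h(l).
\]
Let $\sigma$ be the $(1,1)$ entry of $\Sigma^{(2)}$, and let $B$ be the complementary diagonal block. Define
\[
u=U(\sigma)\,h(\kappa)^p\det(I+\kappa^{2p}B)^{-1/2}.
\]

We first check that $u$ is the mean of a statistic $\psi$ with $|\psi|\le2^p$. For a column $x$ of $X^{(1)}$, we have $h(t)=\E e^{-t\|x\|^2/2}$. Let $g_0,g_1,\dots$ be auxiliary independent standard normal variables, let $\xi_l=\sum_{0\le j\le p,\,j\ne l}jg_j^2$, and let $y$ be the $(1,1)$ entry of $X^{(2)}$. Then $q(\sigma)(1+l\sigma)^{1/2}=\E\cos(\xi_l^{1/2}y)$. So $U(\sigma)$ is estimated without bias from the first columns of the two samples. The factor $h(\kappa)^p$ uses the other $p$ columns of $X^{(1)}$, and the last factor uses the second column of $X^{(2)}$.

Under $H_0$, let $c$ be the common largest eigenvalue. Put $\tau=\sum_{j\ge2}\lambda_j^{(1)}$ and $\zeta=\sum_{j\ge2}\lambda_j^{(1)}g_j^2$. Since $(1+lc)^{1/2}h(l)=\E e^{-l\zeta/2}$, Minkowski's inequality gives
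\[
0\le U(c)=q(c)\,\E(1-e^{-\zeta/2})^p\le C\tau^p.
\]
Moreover,
\[
h(\kappa)^{-2}\ge\kappa^2\sum_{i<j}\lambda_i^{(1)}\lambda_j^{(1)}
=\frac{\kappa^2}2\sum_j\lambda_j^{(1)}\bigl(\tr\Sigma^{(1)}-\lambda_j^{(1)}\bigr)\ge\frac{\kappa^2\tau^2}2.
\]
Hence $U(c)h(\kappa)^p\le C\kappa^{-p}$. With $b=\lambda_{\max}(B)$, positivity of $\Sigma^{(2)}$ implies $0\le c-\sigma\le b$. On $[0,\infty)$, both $U$ and its derivative are bounded by a constant depending only on $p$. Thus $|U(\sigma)-U(c)|\le C\min(1,b)\le C\sqrt b$. The last factor of $u$ is at most $\min\{1,\kappa^{-p}b^{-1/2}\}$. Consequently, $|u|\le C\kappa^{-p}$ throughout $H_0$.

Now take the alternative
\[
\Sigma^{(1)}=\kappa^{-1}\diag(I_{n_1+1},\,m^{-1}I_{m-n_1-1}),\qquad
\Sigma^{(2)}=\diag(1,\,m^{-1}\kappa^{-2p}I_{m-1}).
\]
Here $\exp\{-t(n_1+2)/(2\kappa)\}\le h(t)\le1$, and the last factor of $u$ is at least $e^{-1/2}$. As $\kappa\to\infty$, uniformly in $m$,
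\[
U(1)\to q(1)\sum_{l=0}^p(-1)^l\binom pl\sqrt{1+l}.
\]
This finite difference is nonzero, because the $p$-th derivative of $\sqrt{1+x}$ never vanishes. So $|u|\ge C^{-1}$ at the alternative for $\kappa\ge\kappa_0$. The test $\alpha\pm t\psi$, with the appropriate sign and $t=\min\{2^{-p}\alpha(1-\alpha),\,\kappa^p\eps/C\}$, is $\eps$-similar and gives the result.
\end{proof}

Finally, we return to the $F$ test. Fix $k<n_i<m$, and put
\[
\rho=\max_{i=1,2}\;\max_{j\le k}\;\lambda_{j+1}^{(i)}/\lambda_j^{(i)}.
\]
Let $\ell_1^{(i)}\ge\ell_2^{(i)}\ge\cdots$ be the eigenvalues of $W^{(i)}$. By Shimizu and Hashiguchi (2023, Theorem 1 and Remark 1), $\ell_k^{(i)}/\lambda_k^{(i)}$ converges in distribution to $\chi^2_{n_i-k+1}$ as $\rho\to0$. Let $\phi_F$ be the equal-tailed test that refers $\{\ell_k^{(1)}/(n_1-k+1)\}/\{\ell_k^{(2)}/(n_2-k+1)\}$ to the $F_{n_1-k+1,\,n_2-k+1}$ distribution. Then $\E\phi_F\to\alpha$ under $H_0$ as $\rho\to0$.

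By \eqref{linear}, tests with $\eps\to0$ can keep their power only along alternatives with $\kappa\to\infty$. Conversely, near similarity costs nothing at sufficiently dispersed alternatives.

\begin{proposition}
Let $k<n_i<m$ for $i=1,2$. For every $\eps$, there is a test $\phi$ that is $\eps$-similar on all of $H_0$ and satisfies $\Pr(\phi=\phi_F)\to1$ as $\rho\to0$, under both $H_0$ and $H_1$.
\end{proposition}
\begin{proof}
In the eigenvector basis of either population, write $X=\diag(\lambda_1,\dots,\lambda_m)^{1/2}G$ with $G$ standard normal. Let $G_j$ consist of the first $j$ rows of $G$. For $j\le k+1$, the Courant--Fischer theorem gives, almost surely,
\[
0<\lambda_{\min}(G_jG_j^\top)\le\ell_j/\lambda_j\le\lambda_{\max}(GG^\top).
\]
Define $\hat\rho$ in the same way as $\rho$, using the sample eigenvalues. Then $|\log\hat\rho-\log\rho|\le Z$ for a finite random variable $Z$ whose distribution does not depend on the covariance matrices.

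For $T>0$, let $w(x)=\min\{1,(T^{-1}\log(1/x)-1)_+\}$ and $\phi=\alpha+w(\hat\rho)(\phi_F-\alpha)$. We have $|w(\hat\rho)-w(\rho)|\le\min(1,Z/T)$, and $w(\rho)=0$ for $\rho\ge e^{-T}$. Hence, throughout $H_0$,
\[
|\E\phi-\alpha|\le\E\min(1,Z/T)+\sup_{H_0,\ \rho\le e^{-T}}|\E\phi_F-\alpha|.
\]
The right side is at most $\eps$ for large $T$. For this $T$, the probability that $w(\hat\rho)=1$ tends to $1$ as $\rho\to0$.
\end{proof}

We have not determined the best power of $L$ in \eqref{linear}, the best power of $\kappa$ for $k\ge2$, or the exact exponent in Theorem \ref{main}(b).

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item G\aa rding, L. (1947). The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. \emph{Ann. of Math.} 48, 785--826.
\item Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
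\item McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Ournycheva, E. and Rubin, B. (2004). The Radon transform of functions of matrix argument. arXiv:math/0406573.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Rubl\'{\i}k, F. (2001). Tests of some hypotheses on characteristic roots of covariance matrices not requiring normality assumptions. \emph{Kybernetika} 37, 61--78.
\item Sheena, Y. and Takemura, A. (2007). Inference on eigenvalues of Wishart distribution using asymptotics with respect to the dispersion of population eigenvalues. arXiv:0704.2278.
\item Shimizu, K. and Hashiguchi, H. (2023). Chi-square approximation for the distribution of individual eigenvalues of a singular Wishart matrix. arXiv:2306.05160.
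\item Sugiyama, T. and Ushizawa, K. (1998). A non-parametric method to test equality of intermediate latent roots of two populations in a principal component analysis. \emph{J. Japan Statist. Soc.} 28, 227--235.
\item Takeda, Y. (2001). Permutation test for equality of each characteristic root in two populations. \emph{J. Japanese Soc. Comput. Statist.} 14, 1--10.
\item Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. \emph{J. Multivariate Anal.} 94, 271--299.
\item Tamano, S. (2026). Exact ratio pivots for polynomial functions of a Gaussian covariance matrix. arXiv:2608.20223.
\item Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.
\item Xu, X., Wen, M. and Feng, L. (2026). Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.
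\end{list}

\end{document}
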